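# Subexponential-Time Maximum Defective Clique Search with Almost-Linearly Many Missing Edges

Claude

*Autonomous unpublished manuscript*

A $k$-defective clique is a vertex set in which at most $k$ pairs are non-adjacent. Dai, Li, Cui and Wang find a maximum one in $O(m\gamma_k^n)$ time, where $\gamma_k<2$ tends to 2 as $k$ grows. The best later bound that we know of combines a reduction of Luo et al. with the 2026 refutation of the Exponential Time Hypothesis. That bound is $2^{O(n\log\log n/\sqrt{\log n})}$ for fixed $k$, and it is subexponential only for $k=o(n)$. Using the Ring CSP algorithm from a recent preprint of Gaspers as a subroutine, we give a deterministic algorithm with running time
$$2^{O\left(n\sqrt{\log(k/n+\log n)/\log n}\right)}.$$
For every fixed $k$, including the maximum clique case $k=0$, this lowers the exponent by a factor of $\sqrt{\log\log n}$. The time is $2^{o(n)}$ whenever $k\le n^{1+o(1)}$. The main tool is a reduction of sparse quadratic objectives to constraint systems of total width $O(n)$, where the hidden constant does not depend on the degree. The result is asymptotic, and we make no claim of practical speed.

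Additional Key Words and Phrases: $k$-Defective clique, Exact algorithms, Ring CSP

## 1 Introduction

Dense groups of vertices in social and biological networks are seldom complete, because some links are absent or unobserved. The $k$-defective clique model allows for this by tolerating $k$ missing edges. Finding a largest such set is NP-hard, and a sequence of papers has lowered the worst-case cost of doing so.

Branch-and-bound algorithms with a base below 2 were given by Chen et al. [6] and Chang [3, 4]. The MDC algorithm of Dai et al. [8] takes $O(m\gamma_k^n)$ time for $k\ge1$, where $\gamma_k$ is the largest real root of $x^{k+3}-2x^{k+2}+x^2-x+1$. Yang et al. [17] reduced this base with BBRes. Luo et al. [12] instead guess the at most $2k$ endpoints of the missing edges and then call a maximum clique algorithm, such as that of Xiao and Nagamochi [16].

In October 2026, two preprints [7, 14] gave subexponential algorithms for 3-SAT. Gaspers [9] extended them to constraints with values in a ring. His Theorem 34 yields a maximum clique in $2^{O(n\log\log n/\sqrt{\log n})}$ time, so it can serve as the clique algorithm in the reduction of Luo et al. Table 1 lists the resulting bounds.

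Table 1. Worst-case bounds, with polynomial factors omitted

| Algorithm | Time | Subexponential for |
|---|---|---|
| MDC [8] | $1.466^n,\ 1.755^n,\ 1.889^n$ for $k=1,2,3$ | no $k$ |
| BBRes [17] | $1.381^n,\ 1.705^n,\ 1.867^n$ for $k=1,2,3$ | no $k$ |
| [12] with [16] | $\binom{n}{\le 2k}\,1.1996^n$ | no $k$ |
| [12] with [9] | $\binom{n}{\le 2k}\,2^{O(n\log\log n/\sqrt{\log n})}$ | $k=o(n)$ |
| **This paper, using [9]** | $2^{O(n\sqrt{\log(k/n+\log n)/\log n})}$ | $k\le n^{1+o(1)}$ |

The difficulty with large $k$ is that a missing edge is a cost rather than a prohibition. Branching can reduce the number of non-neighbors of each candidate to $d=(1+k/n)\operatorname{polylog}n$, but the remaining missing edges must still be counted exactly. With one constraint per missing edge, the algorithm of [9] has an exponent of order $nd/\sqrt{\log n}$. This gives nothing once $d$ reaches $\sqrt{\log n}$.

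**Contribution.** We replace the factor $d$ in this exponent by $\sqrt{\log d}$, for $d\ge\log n$.

*A reduction to linear width.* We place the candidates in a Hamming space and rewrite the objective so that, apart from a low-rank term, only nearby candidates interact. We then halve the dimension of the space repeatedly. The costs of the halvings form convergent series, and the outcome is a constraint system of total width $O(n)$ (Theorem 3.1).

*An improved time bound.* Together with the algorithm of [9], the reduction gives the last row of Table 1 (Theorem 4.2). It also gives Max-Cut in $2^{o(n)}$ time on graphs with $n^{1+o(1)}$ edges.

*A version with no imported algorithm.* For every $\varepsilon>0$ there is a $\delta>0$ such that all instances with $k\le n^{1+\delta}$ are solved in $O(2^{\varepsilon n})$ time. This statement is proved in full here (Theorem 4.5).

## 2 Problem Definition

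Let $G=(V,E)$ be a simple undirected graph with $n\ge4$ vertices and $m$ edges. For $S\subseteq V$, let $\overline d_v(S)$ be the number of non-neighbors of $v$ in $S\setminus\{v\}$, and let $\overline d(S)$ be the number of non-adjacent pairs in $S$. Logarithms are binary, and $\operatorname{dist}$ denotes Hamming distance.

*Definition 1 ($k$-defective clique). A set $S\subseteq V$ is a $k$-defective clique if $\overline d(S)\le k$.*

Every subset of a $k$-defective clique is again one.

**Problem definition.** The input is $G$ and an integer $0\le k\le\binom n2$, which need not be constant. The output is a $k$-defective clique of largest size.

We reduce this problem to the following one.

*Definition 2 (Ring CSP). A Ring CSP over a commutative ring $R$ consists of Boolean variables and constraints. Each constraint is an $R$-valued function of a set of variables, called its scope, and every variable lies in some scope. The width of a constraint is the size of its scope. The value of the instance is the sum, over all assignments, of the product of the constraints.*

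THEOREM 2.1 (Gaspers [9, Theorem 27]). *The value of a Ring CSP whose widths are at most $B$ and sum to $L$ can be computed deterministically with $2^{O(L/\sqrt{\log(2+L/B)})}$ operations. A ring operation or an evaluation of a constraint counts as one operation, and the hidden constant does not depend on $R$.*

This is the only algorithmic result that we import.

## 3 A New Search Framework

The framework has three stages. Branching leaves a sparse quadratic objective (Sec. 3.1). A linear identity (Sec. 3.2) then makes the objective local in a Hamming space (Sec. 3.3). Repeated use of the same identity turns a local objective into a Ring CSP of linear width (Sec. 3.4).

### 3.1 Branching Rules

An instance is a pair $(S,C)$ of disjoint sets, where $S$ is a $k$-defective clique and $C$ holds the candidates. It represents the sets $T$ with $S\subseteq T\subseteq S\cup C$. Put
$$\lambda=\lceil\log n\rceil,\qquad \tau=\lceil 1+k/n\rceil\lambda^2,\qquad d=\tau\lambda^2 .$$
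Starting from $(\emptyset,V)$, we choose a branching vertex by the first rule that applies.

- **Rule 1.** Choose $v\in C$ with $\overline d_v(S)\ge\tau$.
- **Rule 2.** Choose $v\in C$ with $\overline d_v(C)>d$.

The children are $(S,C\setminus\{v\})$ and, if $\overline d(S\cup\{v\})\le k$, also $(S\cup\{v\},C\setminus\{v\})$. An instance to which neither rule applies is a leaf. The analysis is a variant of the container argument of Kleitman and Winston [10].

*Lemma 1. There are $2^{O(n/\log n)}$ leaves, and each $k$-defective clique is represented by exactly one of them.*

PROOF. A $k$-defective clique represented by an inner node is represented by exactly one child. This proves the second claim.

Fix a path from the root to a leaf. An inclusion by Rule 1 raises $\overline d(S)$ by at least $\tau$, so there are at most $k/\tau\le n/\lambda^2$ such inclusions. The quantity $\sum_{u\in V}\min\{\tau,\overline d_u(S)\}$ never decreases and is at most $n\tau$. When Rule 2 is used, every candidate $u$ has $\overline d_u(S)<\tau$. An inclusion by Rule 2 therefore raises this quantity by more than $d$, and there are at most $n\tau/d=n/\lambda^2$ such inclusions.

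Hence $|S|\le 2n/\lambda^2$ at every leaf. Distinct leaves have distinct sets $S$, so there are at most $(n+1)^{2n/\lambda^2}$ leaves. □

At a leaf, give each $v\in C$ a Boolean variable $x_v$ and define
$$F(x)=(n+1)\Big(\overline d(S)+\sum_{v\in C}\overline d_v(S)x_v+\sum_{\{u,v\}\in\binom C2\setminus E}x_ux_v\Big)+|S|+\sum_{v\in C}x_v. \tag{1}$$
For $T=S\cup\{v:x_v=1\}$ we have $F(x)=(n+1)\overline d(T)+|T|<n^3$. Fix a prime $P$ with $n^3<P\le2n^3$. Then $F(x)\bmod P$ determines both $\overline d(T)$ and $|T|$.

The *interaction graph* of a quadratic polynomial joins distinct $u$ and $v$ when the monomial $x_ux_v$ occurs. For (1) it has maximum degree at most $d$. It remains to count, for such a polynomial over $\mathbb F_P$, the Boolean points at which it takes each value.

### 3.2 A Box-Based Technique

Let $\Sigma=\{0,\dots,q-1\}$, let $1\le t<P$, and let $\Delta\ge0$ be real. Suppose that a linear form $y_{a,c}$ is given for every pair of words $a,c\in\Sigma^t$. We think of $y_{a,c}$ as stored at $a$ and needed at $c$.

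A *box* is an equivalence class of pairs $(a,c)$ under exchanging $a_j$ with $c_j$ at any set of positions $j$. If $\operatorname{dist}(a,c)=r$, the box has $2^r$ pairs. We index them by $w\in\{0,1\}^r$, which records at each differing position whether the first word has the larger symbol. If $(a,c)$ has index $w$, then $(c,a)$ has the complementary index $\overline w$. The distance between two indices equals the distance between the corresponding first words.

For $J\subseteq\{1,\dots,r\}$, put
$$\chi_J(w)=(-1)^{\sum_{j\in J}w_j},\qquad \hat y(J)=\sum_w\chi_J(w)\,y_w .$$
We call $\hat y(J)$ a *check* of the box if $\big||J|-r/2\big|>\Delta/2$.

*Lemma 2 (Relocation).*

- *(a) A box with $2^r$ pairs has at most $2e^{-\Delta^2/(2t)}\cdot2^r$ checks.*
- *(b) Each $y_{a,c}$ is an $\mathbb F_P$-linear combination of the checks of its box and of the forms $y_{a',c'}$ of its box with $\operatorname{dist}(a',c)\le\Delta$.*

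PROOF. For $r=0$ there are no checks. For $1\le r\le t$, part (a) is Hoeffding's inequality for the size of a random $J$.

For (b), at most $\lfloor\Delta\rfloor+1$ integers $s\in[0,r]$ satisfy $|s-r/2|\le\Delta/2$, and they are distinct modulo $P$. Choose a polynomial $p$ over $\mathbb F_P$ of degree at most $\Delta$ with $p(s)=(-1)^s$ at these integers. Define
$$(\Lambda y)_w=\tfrac12\sum_{j=1}^r\,(y_w-y_{w^{(j)}}),$$
where $w^{(j)}$ is $w$ with bit $j$ flipped. Then $\Lambda\chi_J=|J|\chi_J$ and $\chi_J(\overline w)=(-1)^{|J|}\chi_J(w)$. Fourier inversion gives
$$y_w-(p(\Lambda)y)_{\overline w}=2^{-r}\sum_J\big(1-(-1)^{|J|}p(|J|)\big)\chi_J(w)\,\hat y(J).$$
By the choice of $p$, only checks have nonzero coefficients on the right. The term $(p(\Lambda)y)_{\overline w}$ involves only indices within distance $\Delta$ of $\overline w$. These are the pairs $(a',c')$ with $\operatorname{dist}(a',c)\le\Delta$. □

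*Example 1. Take $t=2$, $\Delta=0$ and the box of $(00,11)$. Its checks are $\varphi=y_{00}+y_{01}+y_{10}+y_{11}$ and $\varphi'=y_{00}-y_{01}-y_{10}+y_{11}$. The form $y_{00}$ is needed at $11$, where it can be computed as $(\varphi+\varphi')/2-y_{11}$.*

The idea behind Lemma 2 is borrowed. According to [9, Remark 9], the preprint [14] deforms the flip of all bits by a polynomial in single-bit flips, with a low-rank correction. Interpolation on the central Hamming weights is used by Alman and Williams [1, 2].

### 3.3 Making the Objective Local

In this subsection and the next, $F$ has degree at most two over $\mathbb F_P$ and has $n$ variables, some of which may not occur. Its interaction graph $H$ has maximum degree at most $d$, where $d$ is an integer with
$$\log n\le d\le n^{2^{-25}}.$$
Let $t_0=2^{20}$, and let $\ell$ be the least power of two with $\ell\ge t_0\log d$. Set
$$K_0=4d\sqrt n,\qquad q=\lceil K_0^{1/\ell}\rceil,\qquad K=q^\ell,\qquad b=\lceil2n/K\rceil .$$
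We have $t_0\le\ell<2t_0\log d\le(\log n)/16$, and so $K_0^{1/\ell}\ge n^{1/(2\ell)}\ge256$. The range of $d$ also forces $\log n\ge2^{25}$. It follows that
$$K_0\le K\le K_0e^{\ell/256}\le n,\qquad b\le\frac{3n}K,\qquad \log q\ge\frac{\log n}{4t_0\log d}. \tag{2}$$

We call the words of $\Sigma^\ell$ *locations*. The next lemma is a greedy harmonious coloring of the kind studied in [13].

*Lemma 3. In polynomial time one can give each vertex $v$ of $H$ a location $\pi(v)$ so that each location holds at most $b$ vertices, adjacent vertices have different locations, and any two locations are joined by at most one edge.*

PROOF. Place the vertices one at a time. When placing $v$, forbid:

- the full locations, of which there are at most $n/b\le K/2$;
- the locations of placed vertices within distance two of $v$ in $H$, of which there are at most $d^2$;
- the locations already joined by an edge to the location of a placed neighbor of $v$, of which there are at most $bd^2$.

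By (2), $d^2(b+1)\le4d^2n/K\le K/4$, so some location is allowed. The placed neighbors of $v$ are within distance two of each other, so their locations are distinct. The new edges therefore join distinct pairs of locations, and the third restriction ensures that none of these pairs was joined before. □

Add unused variables until each location holds exactly $b$. There are then $N=Kb\le3n$ variables. A polynomial of degree at most two is *local* if every monomial $x_ux_v$ in it satisfies $\operatorname{dist}(\pi(u),\pi(v))\le\ell/2$.

*Lemma 4. In polynomial time one can write $F=F_0+\sum_{i=1}^{\beta}\varphi_i\psi_i$, where $F_0$ is local, the $\varphi_i$ and $\psi_i$ are linear forms, and $\beta\le n/d^3$.*

PROOF. Orient each edge of $H$. For each arc $(u,v)$ put $y_{\pi(u),\pi(v)}=x_u$, and let all other $y_{a,c}$ be zero. This is well defined by Lemma 3, and every nonzero $y_{a,c}$ is a variable located at $a$.

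Apply Lemma 2 with $t=\ell$ and $\Delta=\ell/2$, and let $\varphi_1,\dots,\varphi_\beta$ be the checks of all boxes. The boxes partition the $K^2$ pairs. By (2) and $\ell\ge2^{20}\log d$,
$$\beta\le2e^{-\ell/8}K^2\le32d^2n\,e^{-\ell/8+\ell/128}\le n/d^3 .$$

For an arc $(u,v)$, Lemma 2(b) expresses $x_u$ through checks and through variables located within distance $\ell/2$ of $\pi(v)$. Multiplying by $x_v$ expresses $x_ux_v$ through local monomials and products $\varphi_ix_v$. Substitute this for every edge and collect the multiples of each $\varphi_i$. Each box has at most $2^\ell\le n$ pairs, so the computation takes polynomial time. □

### 3.4 A New Dimension-Halving Technique

The two variables of a local monomial agree in some position of their locations. Grouping the monomials by that position and its symbol would put each variable in $\ell=\Theta(\log d)$ constraints. We now remove this factor.

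Let $\zeta$ be a primitive $P$-th root of unity, and write $Z(Q)=\sum_{x\in\{0,1\}^N}\zeta^{Q(x)}$.

THEOREM 3.1 (Linear-width reduction). *With the parameters of Sec. 3.3, let $Q$ be a local polynomial. In polynomial time one can construct a Ring CSP over $\mathbb Z[\zeta]$ with value $Z(Q)$ that has $2q$ constraints, each of width at most $(t_0+1)N/q$. Each constraint can be evaluated in polynomial time, and each variable lies in at least two scopes.*

PROOF. Index the variables as $x_{z,s}$, where $z\in\Sigma^\ell$ is the location and $1\le s\le b$.

*(1) Checks.* For each *level* $t\in\{t_0,2t_0,4t_0,\dots,\ell/2\}$, write a location as a concatenation $ach$ with $a,c\in\Sigma^t$ and $h\in\Sigma^{\ell-2t}$. For each fixed $h$ and $s$, apply Lemma 2 to $y_{a,c}=x_{ach,s}$ with $\Delta=t^{3/4}$.

The boxes of level $t$ partition the $N$ variables. In each box, the number of checks is at most $\epsilon_t=2e^{-\sqrt t/2}$ times the number of variables. The set of symbols occurring in $ac$ is the same throughout a box. We call it the *alphabet* of the box and of its checks.

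For $t\in\{t_0,2t_0,\dots,\ell\}$ and $a\in\Sigma^t$, let $U(a)$ be the $\mathbb F_P$-span of

- the variables whose location begins with $a$, and
- the checks of level at least $t$ whose alphabet contains every symbol of $a$.

For every level $t$ and all $a,c\in\Sigma^t$, we claim that
$$U(ac)\subseteq U(a),\qquad U(ac)\subseteq\sum_{a'\in\Sigma^t:\ \operatorname{dist}(a',c)\le t^{3/4}}U(a'). \tag{3}$$
The first inclusion follows from the definition. For the second, the checks that generate $U(ac)$ lie in $U(c)$. By Lemma 2(b), a variable $x_{ach,s}$ is a combination of the level-$t$ checks of its box and of variables $x_{a'c'h,s}$ with $\operatorname{dist}(a',c)\le t^{3/4}$. The former lie in $U(c)$ and the latter lie in $U(a')$. This proves (3).

*(2) Halving.* Let $\mathcal Q(t,\rho)$ be the span of all products $ff'$ with $f\in U(a)$ and $f'\in U(a')$, where $a,a'\in\Sigma^t$ and $\operatorname{dist}(a,a')\le\rho t$. For every level $t$,
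$$\mathcal Q(2t,\rho)\subseteq\mathcal Q(t,\rho+2t^{-1/4}). \tag{4}$$
To see this, take $f\in U(ac)$ and $f'\in U(a'c')$ with $\operatorname{dist}(ac,a'c')\le2\rho t$. If $\operatorname{dist}(a,a')\le\rho t$, apply the first inclusion of (3) to both factors. Otherwise $\operatorname{dist}(c,c')\le\rho t$, and we apply the second inclusion to both factors and expand. By the triangle inequality, each resulting product belongs to two words at distance at most $\rho t+2t^{3/4}$.

The quadratic part of $Q$ lies in $\mathcal Q(\ell,1/2)$. Iterating (4) places it in $\mathcal Q(t_0,\rho)$ with
$$\rho\le\frac12+\frac{2t_0^{-1/4}}{1-2^{-1/4}}<0.9 .$$

For $i\in\Sigma$, let $\mathcal B_i$ consist of the variables that have $i$ among the first $t_0$ symbols of their location, together with all checks whose alphabet contains $i$. Two words $a,a'\in\Sigma^{t_0}$ at distance less than $t_0$ share a symbol $i$, and then both $U(a)$ and $U(a')$ lie in the span of $\mathcal B_i$. Every variable also belongs to some $\mathcal B_i$, which accounts for the linear part of $Q$. Therefore
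$$Q=\sum_{i\in\Sigma}Q_i, \tag{5}$$
where $Q_i$ is a polynomial of degree at most two in the members of $\mathcal B_i$. Identity (5) is a linear system of polynomial size in the coefficients of the $Q_i$, so Gaussian elimination finds them.

*(3) Constraints.* A check of level $t$ has coefficients $\pm1$ on at most $2^t$ variables. Its integer value at a Boolean point thus fits in $t+2$ bits, and we introduce that many new Boolean variables to hold it.

Exchanging symbols does not change the sum of the symbols of a location. Hence every box, at every level, lies inside one of the classes
$$X_i=\Big\{x_{z,s}:\ \sum_{j=1}^{\ell}z_j\equiv i \pmod q\Big\},\qquad |X_i|=N/q .$$
For each $i\in\Sigma$ we create two constraints.

- The *consistency constraint* reads $X_i$ and the bits of all checks of boxes inside $X_i$. It equals 1 if these bits hold the correct values, and 0 otherwise.
- The *score constraint* reads the variables of $\mathcal B_i$ and the bits of the checks in $\mathcal B_i$. It equals $\zeta^{Q_i}$.

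Each $x\in\{0,1\}^N$ has exactly one extension that passes all consistency constraints. By (5), the score constraints multiply to $\zeta^{Q(x)}$ on that extension. So the value of the instance is $Z(Q)$. Every variable is read by a constraint of each kind.

*(4) Widths.* A consistency constraint has width at most
$$\frac Nq\Big(1+\sum_t(t+2)\epsilon_t\Big).$$
The level-$t$ boxes whose alphabet contains $i$ consist of the variables with $i$ among their first $2t$ symbols, and there are at most $2tN/q$ such variables. So a score constraint has width at most
$$\frac Nq\Big(t_0+\sum_t2t(t+2)\epsilon_t\Big).$$
The levels are powers of two no smaller than $2^{20}$, so both sums over $t$ are below 1. □

## 4 The Proposed Search Algorithm

### 4.1 Solving a Leaf

Algorithm 1 combines the reductions of Sec. 3.

**Algorithm 1:** *Count*$(F)$

```
Input:  F of degree ≤ 2 over F_P, with interaction degree ≤ d
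Output: for each j in F_P, the number of Boolean x with F(x) = j
1  if d > n^(2^-25) then count by enumeration and return;
2  place the variables and pad their number to N (Lemma 3);
3  write F = F_0 + Σ φ_i ψ_i (Lemma 4);
4  foreach σ, η in (F_P)^β do
5      Q ← F_0 + Σ (σ_i ψ_i + η_i (φ_i − σ_i));
6      compute Z(Q) by Theorems 3.1 and 2.1;
7  recover the counts from the sum of the values Z(Q);
```

THEOREM 4.1. *Let $n\ge4$, let $d\ge\log n$ be an integer, and let $P$ be a prime with $n^3<P\le2n^3$. Let $F$ be a polynomial of degree at most two over $\mathbb F_P$ in at most $n$ variables, whose interaction graph has maximum degree at most $d$. With Theorem 2.1 as its subroutine, Algorithm 1 computes the number of Boolean solutions of $F(x)=j$ for every $j\in\mathbb F_P$ in $2^{O(n\sqrt{\log d/\log n})}$ time.*

PROOF. If line 1 applies, then $\log d/\log n>2^{-25}$, and enumeration is within the stated bound. Assume that it does not apply. Each unused variable doubles all counts, so it suffices to find the counts $n_j$ over $\{0,1\}^N$.

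For $u,v\in\mathbb F_P$, summing over $\eta$ first shows that
$$\sum_{\sigma,\eta\in\mathbb F_P}\zeta^{\sigma v+\eta(u-\sigma)}=P\,\zeta^{uv}.$$
Apply this identity to each product $\varphi_i(x)\psi_i(x)$. It shows that the values $Z(Q)$ in line 6 sum to
$$P^\beta Z(F)=P^\beta\sum_jn_j\zeta^j .$$

We compute in the ring $\mathbb Z[\zeta]/(2^{N+2})$, where operations take polynomial time and $P$ is invertible. In the basis $1,\zeta,\dots,\zeta^{P-2}$, the coordinates of $Z(F)$ are $n_j-n_{P-1}$. They lie in $[-2^N,2^N]$, so their residues determine them. Together with $\sum_jn_j=2^N$, they determine every $n_j$.

The loop has $P^{2\beta}=2^{O(n\log n/d^3)}=2^{O(n/\log^2n)}$ iterations. In each of them, Theorem 2.1 applies with $B=(t_0+1)N/q$ and $N\le L\le2(t_0+1)N$. By (2), its exponent is
$$O\Big(N\big/\sqrt{\log(2+q/(t_0+1))}\Big)=O\big(n/\sqrt{\log q}\big)=O\big(n\sqrt{\log d/\log n}\big).$$
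This absorbs the number of iterations and all polynomial factors. □

### 4.2 Implementation of the Search Algorithm

Algorithm 2 finds the optimal size and then fixes the candidates of a suitable leaf one at a time.

**Algorithm 2:** The Search Algorithm

```
Input:  a graph G and an integer k
Output: a maximum k-defective clique of G
1  foreach leaf (S, C) produced by Rules 1 and 2 do
2      run Count on the polynomial (1) of (S, C);
3  κ ← the largest size of a k-defective clique counted at any leaf;
4  (S, C) ← a leaf at which κ is attained;
5  while C ≠ ∅ do
6      remove a vertex v from C;
7      run Count on the polynomial (1) of (S, C);
8      if no k-defective clique of size κ is counted then add v to S;
9  return S;
```

### 4.3 Complexity Analysis

THEOREM 4.2 (Main theorem). *For all $n\ge4$ and $0\le k\le\binom n2$, Algorithm 2, with Theorem 2.1 as its subroutine, deterministically finds a maximum $k$-defective clique in time*
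$$2^{O\left(n\sqrt{\log(k/n+\log n)/\log n}\right)}.$$
*The hidden constant is absolute. The number of $k$-defective cliques of each size is obtained within the same time.*

PROOF. By Lemma 1 and (1), lines 1–2 count every $k$-defective clique exactly once, together with its size. So $\kappa$ is the optimum.

Throughout lines 5–8, the instance represents a $k$-defective clique of size $\kappa$. Indeed, if no such set avoids $v$, then one of them contains $v$. Removing candidates preserves the degree bound $d$, so Theorem 4.1 applies to every call.

There are $2^{O(n/\log n)}$ calls, and the search tree has depth at most $n$. Finally, $d=\lceil1+k/n\rceil\lceil\log n\rceil^4$ satisfies $d\ge\log n$ and $\log d=O(\log(k/n+\log n))$. □

COROLLARY 4.3. *The time in Theorem 4.2 is*

- *$2^{O(n\sqrt{\log\log n/\log n})}$ if $k\le n(\log n)^{O(1)}$, and in particular for every fixed $k\ge0$;*
- *$2^{o(n)}$ if $k\le n^{1+o(1)}$;*
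- *$2^{O(\sqrt\delta\,n)}$ if $k\le n^{1+\delta}$ for a fixed $\delta>0$ and $n$ is sufficiently large.*

COROLLARY 4.4. *Using Theorem 2.1, Max-Cut on a simple unweighted graph can be solved in $2^{O(n\sqrt{\log(m/n+\log n)/\log n})}$ time.*

PROOF. Put $d=\lceil1+2m/n\rceil\lceil\log n\rceil$. At most $n/\log n$ vertices have degree above $d$. Try all ways of assigning them to the two sides. For each, apply Theorem 4.1 to $\sum_{uv\in E}(x_u+x_v-2x_ux_v)$ as a polynomial in the remaining variables. An optimal cut is recovered by fixing variables as in Algorithm 2. □

**Remark.** The constants in the construction are far too large for an implementation, so we report no experiments. The bound is exponential when $k\ge n^{1+\Omega(1)}$, and for sufficiently large $k$ it is no better than enumeration.

### 4.4 A Self-Contained Version

The qualitative conclusion needs only a weak form of Theorem 2.1. Because that theorem is recent, we include a proof of the weak form. Lemma 5 and its proof are not ours: they condense the argument of [7] as presented in [9, Sec. 3].

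A *network* is a Ring CSP in which every variable, called a wire, lies in exactly two constraints, called nodes. We assume that every node has a wire.

*Lemma 5 ([7, 9]). For every $\alpha>0$ there is a $\theta>0$ with the following property. The value of any network with at most $W$ wires, and at most $\theta W$ wires at each node, can be computed with $O(2^{\alpha W})$ operations.*

PROOF. Enumeration proves the claim for $\alpha=2$. It suffices to derive the claim for $0.96\alpha$ from the claim for $\alpha$. Choose a large constant $g$ and then a small constant $\theta'$. Consider a network with at most $\theta'W$ wires per node, where $W$ is large.

Pack the nodes into $O(1/\theta')$ clusters, each of total degree at most $2\theta'W$. Send each cluster to a random cell of a $g\times g$ grid. The expected number of wires between two given cells, or inside one cell, is at most $2W/g^4$. The squared total degrees of the clusters sum to at most $4\theta'W^2$. By the bounded differences inequality, for small $\theta'$ some assignment keeps all these numbers at most $\mu=\lfloor2.01W/g^4\rfloor$. We find it among the constantly many assignments. Merge each cell into one node, and add wires forced to zero until any two cells share exactly $\mu$ wires.

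Every pair of cells in different rows and different columns is a diagonal of exactly one rectangle, and there are at most $g^4/4$ rectangles. Cut the wires of both diagonals of a rectangle. Call their ends $x,y,u,v\in\{0,1\}^\mu$ at the upper left, upper right, lower left and lower right corners. They are reconnected by the factor
$$[x=v][y=u]=\prod_{j=1}^{\mu}\Big([x_j=u_j][y_j=v_j]-(y_j-x_j)(v_j-u_j)\Big),$$
where the identity can be checked one bit at a time.

Expand the product. Let $T_{\rm row}$ collect the terms that take the second summand at least $\mu/2$ times, and let $T_{\rm col}$ collect the others. The function $y_j-x_j$ extends to a basis of the integer-valued functions of two bits. As a function of $(x,y)$, $T_{\rm row}$ lies in the span of the basis products that use this element at least $\mu/2$ times. There are at most $2^\mu3^{\mu/2}\le2^{1.8\mu}$ such products. So $T_{\rm row}$ factors through at most $1.8\mu+1$ wires between the two rows. Using $[x_j=u_j]$ instead shows the same for $T_{\rm col}$ between the two columns. Any function factors through $2\mu$ wires in either direction.

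Choosing one of the two parts at every rectangle writes the value as a sum of at most $2^{g^4}$ terms. Fix a term. By symmetry, assume that at least half of the rectangles carry $T_{\rm row}$. Factor every rectangle between its rows and merge each row into one node. For large $g$ and $W$, the new network has at most
$$\frac{g^4}4(1.9\mu+1)+\frac{g^3\mu}2\le0.96W$$
wires, where the second summand counts the wires inside columns. Each row involves $O(W/g)$ wires, including its internal ones, so its table costs $2^{O(W/g)}$ operations. For large $g$ this cost is negligible, and the claim for $\alpha$ applies with $0.96W$ in place of $W$. □

THEOREM 4.5. *For every $\varepsilon>0$ there is a $\delta>0$ such that a maximum $k$-defective clique can be found deterministically in $O(2^{\varepsilon n})$ time whenever $k\le n^{1+\delta}$. The proof does not use Theorem 2.1.*

PROOF. In the instance of Theorem 3.1, replace each variable by a path of wires through the constraints that read it. Let each constraint require its copies of the variable to agree. This gives a network of the same value with at most $W=2(t_0+1)N=O(n)$ wires, and at most $W/q$ wires per node.

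For $k\le n^{1+\delta}$ and large $n$, we have $\log d\le2\delta\log n$. If $\delta\le2^{-26}$, then (2) gives $\log q\ge1/(8t_0\delta)$. Take $\alpha=\varepsilon/(12(t_0+1))$, so that $\alpha W\le\varepsilon n/2$. Choose $\delta$ small enough that $1/q$ is at most the corresponding $\theta$, and use Lemma 5 in line 6 of Algorithm 1. All other factors in the running time are $2^{o(n)}$. □

## 5 Related Works

**Maximum defective clique search.** The algorithms in [3, 4, 6, 8, 12, 17] combine worst-case guarantees with pruning rules designed for real networks. Some of them also have bounds in terms of the degeneracy [4, 12], which we do not consider. For unrestricted $k$, the problem is polynomially equivalent to finding a densest subgraph of prescribed size. The matrix multiplication method of Williams [15] solves that problem in $2^{\omega n/3}n^{O(1)}$ time [5], and we do not improve on it for large $k$.

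**Subexponential algorithms.** We cite the preprints [7, 14] through the account in [9]. Our boxes resemble the rectangles of [7] in higher dimension, and Lemma 2 follows the idea of [14] noted in Sec. 3.2. Koana, Kumabe and Nederlof [11] and Gaspers [9] combine the new algorithms with containers to treat dense inputs. Gaspers points out that such sparsification is not known for constraints without zeros, and he bounds Max-Cut in terms of its number of edges. Applied directly, Theorem 2.1 is subexponential in $n$ for Max-Cut only when $m=o(n\sqrt{\log n})$. To our knowledge, the dimension-halving reduction of Theorem 3.1 is new.

## 6 Conclusion

We reduced maximum $k$-defective clique search to Ring CSPs of linear total width. With the algorithm of Gaspers, this improves the best bound known to us for every fixed $k$ and gives subexponential time for all $k\le n^{1+o(1)}$. We leave open whether the factor $\sqrt{\log\log n}$ can be removed for fixed $k$, and whether subexponential time is possible for all $k$.

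## References

[1] J. Alman and R. Williams. 2015. Probabilistic Polynomials and Hamming Nearest Neighbors. In *FOCS*.

[2] J. Alman and R. Williams. 2017. Probabilistic Rank and Matrix Rigidity. In *STOC*.

[3] L. Chang. 2023. Efficient Maximum k-Defective Clique Computation with Improved Time Complexity. *Proc. ACM Manag. Data* 1, 3, Article 209.

[4] L. Chang. 2024. Maximum Defective Clique Computation: Improved Time Complexities and Practical Performance. arXiv:2403.07561.

[5] M.-S. Chang, L.-H. Chen, L.-J. Hung, P. Rossmanith, and G.-H. Wu. 2014. Exact Algorithms for Problems Related to the Densest k-Set Problem. *Inf. Process. Lett.* 114.

[6] X. Chen, Y. Zhou, J.-K. Hao, and M. Xiao. 2021. Computing Maximum k-Defective Cliques in Massive Graphs. *Comput. Oper. Res.* 127, 105131.

[7] Claude (Anthropic). 2026. Preprint on subexponential-time 3-SAT, October 2026. Cited through [9].

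[8] Q. Dai, R.-H. Li, D. Cui, and G. Wang. 2024. Theoretically and Practically Efficient Maximum Defective Clique Search. *Proc. ACM Manag. Data* 2, 4, Article 206.

[9] S. Gaspers. 2026. A Refutation of #ETH via Ring CSPs, and Its Algorithmic Consequences. arXiv:2612.34699.

[10] D. J. Kleitman and K. J. Winston. 1982. On the Number of Graphs without 4-Cycles. *Discrete Math.* 41.

[11] T. Koana, S. Kumabe, and J. Nederlof. 2026. Subexponential-Time Algorithms for k-Set Cover and Hamiltonicity via Containers. arXiv:2612.05927.

[12] C. Luo, Y. Zhou, Z. Wang, and M. Xiao. 2024. A Faster Branching Algorithm for the Maximum k-Defective Clique Problem. arXiv:2407.16588.

[13] C. McDiarmid and X. Luo. 1991. Upper Bounds for Harmonious Colorings. *J. Graph Theory* 15.

[14] OpenAI. 2026. The Exponential Time Hypothesis is False. Preprint, October 2026. Cited through [9].

[15] R. Williams. 2005. A New Algorithm for Optimal 2-Constraint Satisfaction and Its Implications. *Theor. Comput. Sci.* 348.

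[16] M. Xiao and H. Nagamochi. 2017. Exact Algorithms for Maximum Independent Set. *Inf. Comput.* 255.

[17] K. Yang, K. Yu, S. Liu, and Z. Gu. 2026. Revisiting the Maximum Defective Clique Problem: Faster Branching and a Tighter Upper Bound. arXiv:2605.16948.
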